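# PRICING AND THE NUMBER OF GENERATED COLUMNS IN HOMOGENIZED AND BARRIER CUTTING PLANE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The homogenized cutting plane method of Andersen, Mitchell, Roos and Terlaky solves a linear program with $m$ rows and $n$ candidate columns by repeatedly adding some of the violated columns. We ask whether these can be chosen so that few columns are generated, whatever the data. For that method, run with exact centers, the answer is no. There are badly scaled problems with three rows on which every pricing rule generates all $n$ columns, one per iteration.

For analytic centers, and for logarithmic barrier centers at a fixed barrier parameter, the answer is yes. Suppose that one violated constraint is added per iteration, in its original position, and that none is dropped. Choosing it uniformly at random generates $O((m^3+m\sqrt n\ln n)\ln 2m)$ columns with high probability. The exponent $1/2$ cannot be lowered in any bound polynomial in $m$. Favoring columns that have often been violated gives $O((m^3+m^2\ln^2 n)\ln 2m)$. Neither bound involves a radius, a condition number or a bit length.

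**Key words:** Column generation, homogeneous self-dual model, analytic center, random sampling.

## 1 INTRODUCTION

We wish to solve the linear programs

$$\min\{c^Tx : Ax=b,\ x\ge0\},\qquad \max\{b^Ty : A^Ty\le c\},$$

where $A$ has $m$ rows. The columns $(a_j,c_j)$ consist of an initial set, of rank $m$, and $n\ge2$ candidates. An interior point cutting plane method computes a center for the columns it holds, finds the candidates whose dual constraints are violated there, and adds some of them. A *pricing rule* decides which.

Andersen *et al.* (1999) gave two such methods. The first solves feasibility problems using analytic centers. The second, their Algorithm 6.1, solves linear programs through the homogeneous self-dual model, and we call it the *homogenized method*. Their implementation adds an evenly spaced sample of at most $m/4$ violated columns. On one problem it used 768 columns out of 1,053,137, although the only bound they give on this number is $n$. Is there a pricing rule that always generates far fewer than $n$ columns?

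Known bounds for analytic centers depend on the radius $\epsilon$ of a ball in the feasible set. Goffin *et al.* (1996) obtained about $m^2/\epsilon^2$ cuts, and Ye (1997) treated multiple cuts. Atkinson and Vaidya (1995) reached a bound polynomial in $m$ and $\ln(1/\epsilon)$ by weakening cuts and dropping constraints. Dadush *et al.* (2026) find exact solutions with a number of oracle calls that depends on a condition number.

Bounds free of the data are known when each relaxation is solved to optimality. Clarkson (1995) uses relaxations with $O(m\sqrt n)$ constraints or, with multiplicative weights, an expected $O(m\ln n)$ relaxations with $O(m^2)$ constraints. Adler and Shamir (1993) solve these relaxations by an interior point method. Gärtner *et al.* (2008) and Brise and Gärtner (2011) extend the analysis to violator spaces. These require that adding a satisfied constraint leave the set of violated constraints unchanged. Centers lack this property, because even a redundant constraint moves them.

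We show that the answer depends on the kind of center. No pricing rule helps the homogenized method in the worst case (Theorem 3.1). Barrier centers, in contrast, have a fractional substitute for the optimal basis in Clarkson's analysis (Theorem 4.1). This gives a bound polynomial in $m$ and $\ln n$ (Theorem 5.2). We know of no earlier data-independent bound of this kind for an analytic center method that keeps every cut. Our rules sample from all violated candidates, so they need more than a separation oracle.

The two kinds of centers are defined in §2, and the homogenized method is treated in §3. We construct the fractional basis in §4 and analyze two sampling rules in §5. A lower bound for uniform sampling follows in §6, and §7 contains conclusions.

**Notation:** The vector of ones is $e$, and $e_i$ is a unit vector. For weights $\sigma_j$ we write $\sigma(V)=\sum_{j\in V}\sigma_j$. All constants in $O(\cdot)$ are absolute.

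## 2 TWO KINDS OF CENTERS

### 2.1 Homogenized centers

We use the starting point $(y,x,\tau,s,\kappa)=(0,e,1,e,1)$ of Andersen *et al.* (1999). For $0<\phi\le1$, column $j$ has slack

$$s_j=\phi+c_j(\tau-\phi)-a_j^Ty. \tag{2.1}$$

Let $\mathcal K$ contain the initial and the generated columns. The other variables are held at $x_j=\phi$. The center is the solution, with $x_{\mathcal K},s_{\mathcal K},\tau,\kappa>0$, of

$$\sum_{j\in\mathcal K}(x_j-\phi)a_j=(\tau-\phi)b,\qquad \kappa-\phi=b^Ty-\sum_{j\in\mathcal K}(x_j-\phi)c_j,\qquad x_js_j=\tau\kappa=\phi\quad(j\in\mathcal K). \tag{2.2}$$

This is their system (6.12), with the signs in the gap equation taken from their (6.9). The method starts with $\phi=1$. At each center it adds some columns with $s_j<0$. If there are none, it multiplies $\phi$ by $\beta\in(0,1)$. It stops when $\phi\le\beta\varepsilon$.

Put $\zeta=(y,\tau-\phi)$ and $\chi(s)=1-1/s$. Define a skew-symmetric matrix $B$ by $B\zeta=\phi^{-1}(-(\tau-\phi)b,\ b^Ty)$. Let $\mathcal G$ consist of $(0,1)$ and the vectors $(-a_j,c_j)$, $j\in\mathcal K$. Since $x_j-\phi=-\phi\chi(s_j)$ and $\kappa-\phi=-\phi\chi(\tau)$, system (2.2) becomes

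$$G(\zeta):=B\zeta+\sum_{g\in\mathcal G}\chi(\phi+g^T\zeta)\,g=0, \tag{2.3}$$

on the domain where every $\phi+g^T\zeta$ is positive. We will use (2.3) for any skew-symmetric $B$ and any finite family $\mathcal G$ spanning $\Re^d$. The Jacobian $G'$ then has a positive definite symmetric part.

**Lemma 2.1** *Each subspace $W$ contains exactly one point $w$ of the domain with $G(w)\perp W$. In particular, (2.3) has a unique solution, the center of $\mathcal G$.*

**Proof:** We have $G(\zeta)=B\zeta+\nabla f(\zeta)$, where $f$ is the sum of $s-\ln s$ over the slacks $s=\phi+g^T\zeta$. The set $K=\{w\in W: f(w)\le f(0)+1\}$ is compact and convex. For a continuous map $G$ on such a set, there is a $w\in K$ with $G(w)^T(w'-w)\ge0$ for all $w'\in K$ (Hartman and Stampacchia (1966)). Taking $w'=0$ gives

$$0\ge G(w)^Tw=\nabla f(w)^Tw\ge f(w)-f(0).$$

Thus $w$ is interior to $K$ relative to $W$, and so $G(w)\perp W$. Strict monotonicity gives uniqueness. □

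### 2.2 Barrier centers

Let $F_0$ be convex and differentiable on an open convex subset of $\Re^m$ and equal to $+\infty$ elsewhere. Assume that its level sets are compact. Given affine functions $s_1,\dots,s_n$, define

$$F_J(y):=F_0(y)-\sum_{j\in J}\ln s_j(y),$$

with value $+\infty$ unless these slacks are positive. As $F_0$ grows at least linearly, $F_J$ attains its minimum whenever it is finite somewhere. Fix a batch size $1\le p\le m$.

**Algorithm 2.1** Start with $J_1=\emptyset$. For $t=1,2,\dots$:

1. If $F_{J_t}\equiv+\infty$, STOP: there is no strictly feasible point.
2. Find any $y^t$ with $F_{J_t}(y^t)\le\min F_{J_t}+1$.
3. Let $V_t=\{j: s_j(y^t)\le0\}$. If $V_t=\emptyset$, STOP with $y^t$.
4. Choose $I_t\subseteq V_t$ with $1\le|I_t|\le p$, and set $J_{t+1}=J_t\cup I_t$.

If $F_0$ is the logarithmic barrier of a box, this is the analytic center method with cuts left in their original positions. The approximate centers in §2 of Andersen *et al.* (1999) satisfy Step 2. Indeed, their primal-dual barrier $\Psi$ bounds $F_J-\min F_J$, and their Lemma 2.1 gives $\Psi<1$ when $\delta<1/2$. Adding $-b^Ty/\mu$ to $F_0$ gives column generation at a point of the central path, for any $\mu>0$.

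Notice that a new column contributes $-\ln s_j$ here, whereas it contributes $s_j-\ln s_j$ in §2.1. The next section exploits the linear term.

## 3 FORCING EVERY COLUMN IN THE HOMOGENIZED METHOD

We construct columns that cut off the current center and none of the earlier ones. They come in pairs. The first is very long, so its term $s-\ln s$ pins the center near a hyperplane. In the new local metric, the older centers then lie in almost a single direction. The second column moves the center along the hyperplane and makes room for the next pair.

Throughout this section, $d\ge4$, and $\phi$ and $B$ are fixed.

### 3.1 Forks

Let $z\in\Re^d$, let $M+M^T$ be positive definite, and let $R$ be a finite list of vectors. A *fork* for $(z,M,R)$ is a pair $(\ell,q)$ with

$$\ell^Tr>0,\ \ q^Tr>0\ \ (r\in R),\qquad \ell^Tz=0,\qquad q^Tz<0,\qquad q^TM^{-1}\ell<0.$$

The existence of a fork is unaffected by positive scaling of the members of $R$. It is also unaffected by a change of coordinates $(z,M,R)\mapsto(E^{-1}z,E^TME,E^{-1}R)$.

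**Lemma 3.1** *Suppose that $R$ lies in an open half-space through the origin and spans a subspace of dimension at most two that does not contain $z$. Then $(z,M,R)$, and every triple sufficiently close to it, has a fork.*

**Proof:** Choose $\ell_0,q_0$ positive on $R$ with $\ell_0^Tz=0$ and $q_0^Tz=-1$. Since $d\ge4$, some $u\ne0$ is orthogonal to $R$ and to $z$. As $u^TM^{-1}u>0$, the pair $(\ell_0+\lambda u,\ q_0-\lambda u)$ is a fork for large $\lambda$. For a nearby triple, project $\ell$ orthogonally to the new $z$. The remaining conditions are strict, so they persist. □

### 3.2 Adding two columns

Fix a nonempty finite set $R^0$ of directions. Let $z$ be the center of $\mathcal G$, and let $Z$ be a finite set of points. We call $(\mathcal G,Z)$ *good* if $(z,\ G'(z),\ R^0\cup(Z-z))$ has a fork.

**Lemma 3.2** *If $(\mathcal G,Z)$ is good, then there are vectors $g_1,g_2$, both positive on $R^0$, with the following properties. Here $z'$ is the center of $\mathcal G\cup\{g_1\}$.*

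1. *The slack $\phi+g_1^T\zeta$ is positive on $Z$ and negative at $z$.*
2. *The slack $\phi+g_2^T\zeta$ is positive on $Z\cup\{z\}$ and negative at $z'$.*
3. *The pair $(\mathcal G\cup\{g_1,g_2\},\ Z\cup\{z,z'\})$ is good.*

**Proof:** Let $M=G'(z)$, and take a fork scaled so that $q^Tz=-\phi$. Let $\Pi$ be the orthogonal projection onto $W=\ell^\perp$, which contains $z$. By Lemma 2.1 there is a unique $w^*\in W$ with

$$\Pi\big(G(w^*)+\chi(\phi+q^Tw^*)q\big)=0. \tag{3.1}$$

We first arrange that $w^*$ and $z$ are linearly independent. Suppose that $w^*=\lambda z$. Then $\lambda<1$, because $\phi+q^Tw^*>0$. Uniqueness in Lemma 2.1 gives $\Pi G(\lambda z)\ne0$, and therefore

$$\Pi q=-\Pi G(\lambda z)/\chi(\phi-\phi\lambda).$$

The right side is a smooth function of one real variable. We may vary $\Pi q$ over a relatively open subset of an affine space of dimension $d-2\ge2$, while keeping a fork with $q^Tz=-\phi$. Some choice of $q$ therefore avoids the image of that function.

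Put $v=M^{-1}\ell/(\ell^TM^{-1}\ell)$, so that $\ell^Tv=1$, $q^Tv<0$ and $\Pi Mv=0$. For small $h>0$ define

$$g_1=\ell/h+2q,\qquad g_2=(1-h^2)q.$$

Let $z''$ be the center of $\mathcal G\cup\{g_1,g_2\}$.

Use the coordinates $\zeta=E_h(w,\xi):=w+h\xi v$, with $(w,\xi)\in W\times\Re$. Equation (2.3) keeps its form, with data $E_h^TBE_h$ and $E_h^Tg$. These data extend smoothly to $h=0$. There the old vectors become $(\Pi g,0)$, while $g_1$ becomes $(2\Pi q,1)$ and $g_2$ becomes $(\Pi q,0)$. The limiting family spans $W\times\Re$, with or without $g_2$. By Lemma 2.1 and the implicit function theorem, the coordinates of $z'$ and $z''$ are smooth at $h=0$. So are the transformed Jacobians, whose limits have positive definite symmetric parts.

At $h=0$ the last equation reads $\phi+2q^Tw+\xi=1$. The others reduce to $\Pi G(w)=0$ for $z'$, and to (3.1) for $z''$. Hence, for some $\xi^*$,

$$E_h^{-1}z'=(z,1+\phi)+O(h),\qquad E_h^{-1}z''=(w^*,\xi^*)+O(h). \tag{3.2}$$

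We need $z'$ more accurately. By (3.2), $G(z')=O(h)$. Also $G(z')=-\chi_1(\ell/h+2q)$, where $\chi_1=\chi(\phi+g_1^Tz')$, so $\chi_1=O(h^2)$. It follows that $\Pi G(z')=O(h^2)$, and then $\Pi M(z'-z)=O(h^2)$. Since $\Pi Mv=0$ and $\Pi M$ is invertible on $W$,

$$z'=z+h(1+\phi)v+O(h^2).$$

Consequently, for small $h$,

$$\phi+g_1^Tz=-\phi,\qquad \phi+g_2^Tz=\phi h^2,\qquad \phi+g_2^Tz'=h(1+\phi)q^Tv+O(h^2)<0.$$

For $\zeta\in Z$ we have $g_1^T(\zeta-z)\to+\infty$ and $g_2^T(\zeta-z)>0$. Both vectors are positive on $R^0$ because $\ell$ and $q$ are. This proves parts 1 and 2.

For part 3 we examine the new list of vectors as $h\to0$. For $r\in R^0$ and $\zeta\in Z$,

$$hE_h^{-1}r\to(0,\ell^Tr),\qquad hE_h^{-1}(\zeta-z'')\to(0,\ell^T(\zeta-z)).$$

These limits are positive multiples of $(0,1)$. The two remaining vectors satisfy

$$E_h^{-1}(z-z'')\to(z-w^*,-\xi^*),\qquad E_h^{-1}(z'-z'')\to(z-w^*,1+\phi-\xi^*).$$

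All the limits lie in an open half of the plane spanned by $(z-w^*,0)$ and $(0,1)$. The limiting center $(w^*,\xi^*)$ is outside that plane, because $w^*$ and $z$ are independent. Lemma 3.1 now supplies a fork for all small $h$. □

### 3.3 The resulting linear programs

**Theorem 3.1** *Let the initial columns $(A^0,c^0)$ satisfy $\operatorname{rank}A^0=m\ge3$ and $(A^0e,\ e^Tc^0)\ne(0,-1)$. Let $b$ be arbitrary, and let $\beta,\varepsilon\in(0,1)$. For every $\bar y\in\Re^m$, with at most one exception, there are a ball $U$ around $\bar y$ and columns $(a_j,c_j)$, $j=1,2,\dots$, such that:*

1. *$a_j^Ty<c_j$ for all $j$ and all $y\in U$.*
2. *For every $n$, if the first $n$ of these are the candidates, then the homogenized method with exact centers meets exactly one violated column in each of $n$ consecutive iterations at $\phi=\beta$.*

*Hence every pricing rule generates all $n$ candidates, one per iteration.*

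**Proof:** At $\phi=1$ the center is $\zeta=0$ and all slacks equal one, so the method passes to $\phi=\beta$. There $G(0)=\chi(\beta)(-A^0e,\ 1+e^Tc^0)\ne0$, so the center $z$ is nonzero. Thus $r=(\bar y,1)$ is independent of $z$ for all but at most one $\bar y$.

Lemma 3.1 gives a fork for $(z,G'(z),\{r\})$. It remains a fork if $r$ is replaced by the vertex set $R^0$ of a small simplex with $r$ in its interior. So $(\mathcal G,\emptyset)$ is good.

Apply Lemma 3.2 repeatedly, and write the resulting vectors as $(-a_j,c_j)$. Positivity on $R^0$ gives part 1. Column $j$ is violated at the $j$th center and strictly satisfied at all earlier ones. It is satisfied at all later ones because it has been added. This is part 2. □

If $\bar y$ is dual optimal for the initial columns, then none of the generated columns is needed. For another example, take $m=3$, $b=0$, the box $-e\le y\le e$ as the initial constraints, and $\bar y\ne0$ in its interior. The feasible set then contains a ball independent of $n$. The feasibility algorithm of Andersen *et al.* (1999) stops after a number of cuts bounded independently of $n$, while their Algorithm 6.1 needs $n$.

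The proof uses very long columns. With two more rows, the bad scaling can be moved into $b$.

**Corollary 3.1** *For every $n$ and all $\beta,\varepsilon\in(0,1)$, part 2 of Theorem 3.1 holds for some problem with five rows, $c=0$, and all columns of unit length.*

**Proof:** Carry out the same induction in $\Re^4$ with $B=0$, $\phi=\beta$ and $\mathcal G=\{0,e_1,\dots,e_4\}$, whose center is $(1-\phi)e\neq0$. Let $\Gamma$ exceed the lengths of these five vectors and of the first $n$ new ones. To each such vector $g_j$ assign the unit column $a_j=(-g_j/\Gamma,\alpha_j)$ with $\alpha_j>0$, and take $b=\Lambda e_5$.

With $y=(\Gamma\zeta,y_5)$ we have $s_j=\phi+g_j^T\zeta-\alpha_jy_5$, and the center satisfies

$$\sum_{j\in\mathcal K}\chi(s_j)g_j=0,\qquad \Lambda(\tau-\phi)=-\phi\sum_{j\in\mathcal K}\chi(s_j)\alpha_j,\qquad \Lambda y_5=-\phi\chi(\tau).$$

In the unknowns $(\zeta,\Lambda(\tau-\phi),\Lambda y_5)$ this system is smooth in $1/\Lambda$. At $1/\Lambda=0$ its Jacobian is block triangular and nonsingular. So all slacks converge to those of the construction in $\Re^4$, and the finitely many strict inequalities persist for large $\Lambda$. □

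## 4 A FRACTIONAL BASIS FOR BARRIER CENTERS

Clarkson's analysis rests on a small set of constraints, an optimal basis, that meets every set of violated constraints. For barrier centers we will find weights, of total at most $m+1$, that give mass at least $1/4$ to many of the sets $V_t$. The potential and the determinant used below are adapted from Nesterov (1995) and Goffin *et al.* (1996). Their arguments need a ball inside the feasible set and a bounded region around it. Ours takes its scale from the final center.

Consider $T\ge1$ completed iterations of Algorithm 2.1, under any pricing rule. Put $J=J_{T+1}$, $N=|J|$ and $d=m+1$. Suppose that $F_J\not\equiv+\infty$, and let $z$ be an exact minimizer. Scaling a slack changes the barriers only by constants, so we may assume that $s_j(z)=1$ for $j\in J$. Write $s(y)=(s_j(y))_{j\in J}$. These vectors span a subspace $\mathcal E\subseteq\Re^J$ of dimension at most $d$.

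The following weights are familiar from $\ell_1$ sampling; see Dasgupta *et al.* (2009).

**Lemma 4.1** *There are $\sigma_j\ge0$ with $\sigma(J)\le d$ such that $|v_j|\le\sigma_j\|v\|_1$ for all $v\in\mathcal E$ and $j\in J$.*

**Proof:** By Auerbach's lemma, $(\mathcal E,\|\cdot\|_1)$ has a basis of unit vectors $v^i$ whose coordinate functionals have norm one. Take $\sigma_j=\sum_i|v^i_j|$. □

Set $\sigma_j=0$ for $j\notin J$. Call iteration $t\le T$ *outer* if $\sigma(V_t)\ge1/4$, and *inner* otherwise. Define

$$\Phi_t:=F_{J_t}(z)-F_{J_t}(y^t),\qquad \bar s_j:=10N\sigma_j.$$

**Lemma 4.2** *If $t$ is inner, then $\Phi_t\le3N/2$ and $|s_j(y^t)|\le\bar s_j$ for all $j\in J$.*

**Proof:** Let $s=s(y^t)$. Its negative entries have total absolute value at most $\sigma(V_t)\|s\|_1\le\|s\|_1/4$. Hence $\sum_Js_j\ge\|s\|_1/2$.

Since $\nabla F_0(z)=\sum_J\nabla s_j$, convexity gives $F_0(y^t)-F_0(z)\ge\sum_J(s_j-1)$. Using Step 2 and the inequality $\ln x\le x/4+1/2$, we obtain

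$$-1\le\Phi_t\le N-\sum_{j\in J}s_j+\sum_{j\in J_t}\ln s_j\le\frac{3N}2-\frac{\|s\|_1}4.$$

Thus $\|s\|_1\le6N+4\le10N$, and Lemma 4.1 completes the proof. □

Lemma 4.1 applied to $s(z)$, and concavity of the logarithm, also give

$$\bar s_j\ge1,\qquad \sum_{j\in J}\ln\bar s_j\le N\ln(10d). \tag{4.1}$$

Let $t_1<\dots<t_K$ be the inner iterations. For this section only, put $t_{K+1}=T+1$ and $y^{T+1}=z$, so that $\Phi_{T+1}=0$. For $k\le K$ let $p_k=|I_{t_k}|$, and define

$$\delta^k_j=\frac{s_j(y^{t_{k+1}})-s_j(y^{t_k})}{\bar s_j},\qquad Q_k=\sum_{j\in J_{t_k}}(\delta_j^k)^2,\qquad \lambda_k=\min\Big\{1,\ \frac{\sum_{j\in I_{t_k}}(\delta_j^k)^2}{4+Q_k}\Big\}.$$

We have $|\delta^k_j|\le2$. Also $\lambda_k>0$, because $\delta^k_j>0$ for $j\in I_{t_k}$.

**Lemma 4.3** *We have $\sum_k\lambda_k\le d\log_2(1+N)$.*

**Proof:** The vectors $\delta^k$ lie in a subspace of dimension at most $d$. Take a matrix whose columns are an orthonormal basis of it, with rows $u_j^T$. Let

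$$H_k=\frac1NI+\sum_{j\in J_{t_k}}u_ju_j^T.$$

Write $\delta^k_j=u_j^Tv$. Then $\|v\|^2=\|\delta^k\|^2\le4N$, so $v^TH_kv\le4+Q_k$. Therefore $v^TH_{k+1}v\ge(1+\lambda_k)v^TH_kv$. Since $H_{k+1}\succeq H_k$, this implies $\det H_{k+1}\ge(1+\lambda_k)\det H_k$.

Finally, $H_1\succeq I/N$ and $H_{K+1}=(1+1/N)I$, while $\lambda\le\log_2(1+\lambda)$ on $[0,1]$. □

**Lemma 4.4** *With $D_k=J_{t_{k+1}}\setminus J_{t_k}$, we have*

$$\Phi_{t_{k+1}}-\Phi_{t_k}\le3.1\,p_k+\frac{p_k}2\ln\lambda_k+\sum_{j\in D_k}\ln\bar s_j.$$

**Proof:** Write $y=y^{t_k}$, $y'=y^{t_{k+1}}$ and $F=F_{J_{t_k}}$. On the segment from $y$ to $y'$, each slack indexed by $J_{t_k}$ lies in $(0,\bar s_j]$. So $F$, as a function on this segment parametrized by $[0,1]$, is strongly convex with modulus $Q_k$. By Step 2,

$$F(y)-1\le F\Big(\frac{y+y'}2\Big)\le\frac{F(y)+F(y')}2-\frac{Q_k}8.$$

Thus $F(y)-F(y')\le2-Q_k/4$. For $j\in D_k$ put $r_j=s_j(y')/\bar s_j\in(0,1]$. Then

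$$\Phi_{t_{k+1}}-\Phi_{t_k}=F(y)-F(y')+\sum_{j\in D_k}\ln s_j(y')\le2-\frac{Q_k}4+\sum_{j\in D_k}\ln\bar s_j+\sum_{j\in I_{t_k}}\ln r_j. \tag{4.2}$$

For $j\in I_{t_k}$ we have $s_j(y)\le0$, so $r_j\le\min\{1,\delta_j^k\}$. With $x=(4+Q_k)/p_k$, the mean of $r_j^2$ over $I_{t_k}$ is therefore at most $\lambda_k(1+x)$. Concavity and the inequality $\ln(1+x)\le x/2+1/5$ give

$$\sum_{j\in I_{t_k}}\ln r_j\le\frac{p_k}2\ln\lambda_k+1+\frac{Q_k}4+\frac{p_k}{10}.$$

Substitute this in (4.2) and use $p_k\ge1$. □

**Theorem 4.1** *Under any pricing rule, the number $T_{\rm out}$ of outer iterations satisfies*

$$N=O\big(p\,(m^3+T_{\rm out})\ln2m\big).$$

**Proof:** Let $N'=\sum_kp_k$ and $\Lambda=\ln(1000d)$. If $N-N'\ge N/(1+\Lambda)$, then $N\le(1+\Lambda)pT_{\rm out}$ and we are done.

Otherwise $N\Lambda\le N'(1+\Lambda)$. Sum Lemma 4.4 over $k$, and use Lemma 4.2, (4.1) and $4.6<\ln100$. Then apply concavity and Lemma 4.3. This gives

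$$0\le4.6N+N\ln(10d)+\frac12\sum_kp_k\ln\lambda_k\le N\Lambda+\frac{N'}2\ln\frac{pd\log_2(1+N)}{N'}.$$

Hence $N'\le\exp(2+2\Lambda)\,pd\log_2(1+N)$. As $N\le2N'$, we get $N=O(pd^3\ln(1+N))$. Since $p\le m$, this implies $N=O(pm^3\ln2m)$. □

In particular, the behavior in Theorem 3.1 cannot last long for barrier centers. If each column is violated only once, then $T_{\rm out}\le4\sum_t\sigma(V_t)\le4d$, so $N=O(pm^3\ln 2m)$.

## 5 TWO SAMPLING RULES

Fix $\eta\ge0$, and give column $j$ the weight

$$w_j^t=(1+\eta)^{|\{k<t\,:\,j\in V_k\}|}.$$

Let $\pi_t$ be the probability distribution on $V_t$ proportional to $w^t$. In Step 4, let $I_t$ be the set obtained from $p$ fresh independent draws from $\pi_t$.

The choice $\eta=0$ is *uniform sampling*, a randomized counterpart of the rule in Andersen *et al.* (1999). Positive $\eta$ borrows the reweighting of Clarkson (1995). Keeping every sampled element resembles the online set cover algorithm of Alon *et al.* (2009). Put $L=(m+3)\ln(n+1)$.

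**Lemma 5.1** *With probability at least $1-(n+1)^{-2}$, every iteration $t$ satisfies*

$$p\sum_{k<t}\pi_k(V_t)\le L\qquad\text{and}\qquad p\sum_{k<t}\pi_k(\{j\})\le3\ln(n+1)\quad(j\in V_t). \tag{5.1}$$

**Proof:** Fix a set $V$ of candidates. Let $X_t=\exp(p\sum_{k<t}\pi_k(V))$ if $V\cap J_t=\emptyset$, and let $X_t=0$ otherwise. The draws in iteration $t$ miss $V$ with conditional probability $(1-\pi_t(V))^p\le\exp(-p\pi_t(V))$. So $X_t$ is a nonnegative supermartingale with $X_1=1$, and the probability that it ever exceeds $a$ is at most $1/a$.

By the usual count of the cells of a hyperplane arrangement, there are at most $(n+1)^m$ sets of the form $\{j:s_j(y)\le0\}$. Use $a=(n+1)^{m+3}$ for these sets and $a=(n+1)^3$ for the $n$ singletons. Since $V_t\cap J_t=\emptyset$, a union bound proves the lemma. □

If the algorithm stops in Step 1, we apply §4 without the last batch, which has at most $p$ columns.

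**Theorem 5.1** *With $\eta=0$, Algorithm 2.1 generates*

$$O\big((pm^3+m\sqrt n\ln n)\ln2m\big)$$

*columns with probability at least $1-(n+1)^{-2}$.*

**Proof:** Assume (5.1), and call $t$ small if $|V_t|\le\sqrt n$. By the second inequality in (5.1), a column is violated in at most $\gamma=1+3\sqrt n\ln(n+1)/p$ small iterations. The number of small outer iterations is therefore at most

$$4\sum_{t\text{ small}}\sigma(V_t)\le4d\gamma.$$

Now suppose that $R$ iterations have $u<|V_t|\le2u$, and that column $j$ is violated in $n_j$ of them. For two such iterations $k<t$ we have $|V_k\cap V_t|\le2u\,\pi_k(V_t)$. By the Cauchy–Schwarz inequality and (5.1),

$$\frac{(Ru)^2}n\le\sum_jn_j^2\le2uR\Big(1+\frac{2L}p\Big).$$

So $R\le2n(1+2L/p)/u$. Summing over $u=\sqrt n,2\sqrt n,4\sqrt n,\dots$ shows that at most $4\sqrt n(1+2L/p)$ iterations are not small. Thus $pT_{\rm out}=O(pm+m\sqrt n\ln n)$, and Theorem 4.1 applies. □

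**Theorem 5.2** *With $\eta=p/(2L)$, Algorithm 2.1 generates*

$$O\big((pm^3+m^2\ln^2n)\ln2m\big)$$

*columns with probability at least $1-(n+1)^{-2}$.*

**Proof:** Assume (5.1), and let $W_t=w^t(V_t)$. The weights satisfy $w_j^t=1+\eta\sum_{k<t:\,j\in V_k}w_j^k$. Summing over $j\in V_t$ gives

$$W_t=|V_t|+\eta\sum_{k<t}W_k\,\pi_k(V_t)\le n+\frac12\max_{k<t}W_k.$$

By induction, $W_t\le2n$. A column violated $\gamma$ times therefore has $(1+\eta)^{\gamma-1}\le2n$. Since $\eta\le1$, this gives $\gamma\le1+4L\ln(2n)/p$. Hence

$$pT_{\rm out}\le4p\sum_t\sigma(V_t)\le4d\big(p+4L\ln(2n)\big),$$

and Theorem 4.1 applies. □

No run generates more than $n$ columns, so both bounds also hold in expectation.

## 6 A LOWER BOUND FOR UNIFORM SAMPLING

We now show that the exponent of $n$ in Theorem 5.1 is the right one. Let $p=1$, and let $F_0$ be the logarithmic barrier of $[0,1]^m$. As in Allamigeon *et al.* (2018), widely separated scales let us locate centers by their orders of magnitude.

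Fix $1\le k\le m$ and $n\ge(2m^2)^k$. Consider the binary words of length less than $m$ with fewer than $k$ ones. Their number $S$ satisfies $\binom mk\le S\le m^k$. Order them lexicographically, with 1 before 0 and with each word before its extensions. Let $[\alpha]\in\{1,\dots,S\}$ be the position of $\alpha$, and let $\alpha'$ be $\alpha$ without its last letter.

Put $\nu=8(n+2m)$, $\theta_m=1/(3\nu)$ and $\theta_{i-1}=\theta_i^{S+1}$. The empty word gives the constraint $y_1\le\theta_1$. A word $\alpha$ of length $i-1\ge1$ gives

$$y_i\le\theta_i^{[\alpha]}\Big(1+\frac{y_{i-1}}{2\theta_{i-1}^{[\alpha']}}\Big). \tag{6.1}$$

For a word with $r$ ones, include $(2m)^r$ copies of its constraint. Pad the list to $n$ candidates with copies of $y_1\le2$. The feasible set has nonempty interior.

At any stage, let $\ell_i$ be the largest position of a generated word of length $i-1$, or zero if there is none.

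**Lemma 6.1** *A word $\alpha$ of length $i-1$ is violated if and only if $[\alpha]>\ell_i$ and $[\alpha']\le\ell_{i-1}$. The second condition is omitted for the empty word.*

**Proof:** By induction on the iterations, each generated word satisfies the second condition. Put $Y_i=\theta_i^{\ell_i}$. The current relaxation contains the box $[0,Y]$. By (6.1) and induction on $i$, it is contained in $[0,2Y]$.

Let $y^*$ be its analytic center. For any $y$, the ratios $\rho_j=s_j(y)/s_j(y^*)$, including those of the box constraints, sum to the number of constraints. Taking $y=Y$ gives $y_i^*\ge Y_i/(n+2m)$. At the iterate $y$, Step 2 gives $\sum_j(\rho_j-1-\ln\rho_j)\le1$, so each $\rho_j\ge1/8$. Hence

$$Y_i/\nu\le y_i\le2Y_i.$$

If $[\alpha]=\ell_i$, a copy of the constraint is already present. If $[\alpha]<\ell_i$, then $y_i\le2Y_i<\theta_i^{[\alpha]}$. If $[\alpha']>\ell_{i-1}$, the right side of (6.1) is at least $\theta_i^S/(2\nu\theta_{i-1})>1$. In these three cases $\alpha$ is not violated. In the remaining case the right side is at most $2\theta_iY_i<Y_i/\nu$, so $\alpha$ is violated. □

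**Theorem 6.1** *On this problem, uniform sampling with $p=1$ generates at least $\frac12\binom mk$ columns in expectation. In particular, for each fixed $\gamma>1$ there are problems with $m=\lceil(\ln n)^\gamma\rceil$ on which the expectation is at least $n^{1/2-1/(2\gamma)-o(1)}$.*

**Proof:** Say that a word is *reached* if it is generated before any word that follows it in the order. The empty word is reached, since it alone is violated at the start.

Suppose that $\alpha'$ has just been reached. By Lemma 6.1, $\alpha$ is violated until either it or a later word is generated. During this time, any violated word $\omega$ later than $\alpha$ has $[\omega']<[\alpha]<[\omega]$. This forces $\omega=\omega'0$, with $\omega'1$ a prefix of $\alpha$. Such words $\omega$ have distinct numbers of ones, all smaller than the number in $\alpha$. So the copies of $\alpha$ form a fraction at least $1-1/(2m)$ of the violated constraints with position at least $[\alpha]$. Thus $\alpha$ is reached with at least this conditional probability.

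Following its prefixes, we see that each word is reached with probability at least $(1-1/(2m))^{m-1}\ge1/2$. The expectation is therefore at least $S/2$.

For the last claim take $k=\lfloor\ln n/\ln(2m^2)\rfloor$. Then

$$\ln\binom mk\ge k\ln\frac mk\ge\Big(\frac{\gamma-1}{2\gamma}-o(1)\Big)\ln n.\qquad\square$$

## 7 CONCLUSIONS

The two kinds of centers in Andersen *et al.* (1999) respond differently to pricing. With exact homogenized centers, three rows suffice to force every column into the relaxation. With barrier centers, uniform sampling has worst-case exponent $1/2$ in $n$. Keeping one violation counter per column makes the dependence on $n$ polylogarithmic.

Our upper bounds count columns for one value of the barrier parameter. They do not count the Newton steps needed to recenter after a deep cut, and they do not cover centers taken from a wide neighborhood. We do not know whether the term $pm^3$ can be reduced. It also remains open whether the homogenized method has a comparable bound on well scaled data, such as set-partitioning problems.
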